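# Herding or polarization under reinforced random actions: sharp thresholds on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reinforcement model of Leshem and Scaglione, an agent draws a random binary action and moves its belief a fraction $\alpha$ toward that action whenever a randomly observed neighbor acts in the same way. Both herding and polarization are possible. We determine which occurs with high probability as $N\to\infty$, for asynchronous updates on an arbitrary $d$-regular graph with $N$ agents, a fixed $\alpha\in(0,1)$, and a fixed common initial belief $p\in(0,1)$ other than two critical values. There is a tipping point $p_c(\alpha)\in(0,1/2)$. If $p_c<p<1-p_c$, the society polarizes whatever its degree. If $p<p_c$ or $p>1-p_c$, it passes from polarization to unanimous herding at the degree $d=N^{(c+o(1))/\log\log N}$, where $c=\frac12\log\frac1{1-\alpha}$. We also prove that $\frac12-p_c(\alpha)=\exp\big(-(\pi+o(1))/\sqrt{2\alpha}\big)$ as $\alpha\to0$.

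---

An agent who learns only from agreement cannot be moved by an opinion that it has stopped trying out. Two such agents can sustain each other forever against everyone around them. A large society has many chances to produce such a pair, while a well connected society rarely lets the same pair meet twice. In this work we ask how many neighbors each agent needs for the whole society to herd, and whether any number is enough.

Herding caused by the observation of discrete actions goes back to the informational cascades of [2]. Leshem and Scaglione [1] studied it in models where a belief is the probability of taking an action. Their linear model herds almost surely on every strongly connected network. Abrahamsson, Danev and Larsson [3] later gave a complete proof of this and treated reducible networks.

Section 2.2 of [1] introduces a nonlinear *reinforcement model*, in which only matching actions change a belief. Its authors argue that beliefs tend to $0$ or $1$ and expect polarization in general. Their simulations, started at belief $1/2$, show both outcomes. We know of no earlier result that decides between the two on large networks.

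For a single agent, this rule is the linear reward-inaction scheme [4], known in economics as Cross learning. It is classical that with a fixed step the scheme can lock onto an inferior action [4, 5], and we use that mechanism repeatedly. Börgers and Sarin [6] showed that small steps give the replicator equation over bounded intervals of rescaled time, although the long-run behavior can differ. A population-level differential equation for Cross learners is studied in [7].

Related effects appear in other opinion models. Banisch and Olbrich [8] obtain polarization from social feedback with a Q-learning rule, through cohesive groups in the network, and explore the role of network density by simulation. Peralta, Khalil and Toral [9] find frozen minorities in a mean-field voter model with aging.

Our main result is the phase diagram of the reinforcement model on regular graphs with a common initial belief (Corollary 1). Dissent can last for two different reasons. Above a tipping point, a minority of positive density sustains itself even under perfect mixing. Below it, dissent can still survive in rare adjacent pairs, and the cost of creating one pair gives the exact degree threshold. No expansion or connectivity assumption is needed.

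## 1. The tipping point of a well-mixed society

Fix $\alpha\in(0,1)$ and put
$$\beta=1-\alpha,\qquad \lambda=\log(1/\beta),\qquad \theta=\alpha/\beta .$$
The agents are the $N$ vertices of a simple $d$-regular graph, $d\ge1$. All start with belief $x_n(0)=p\in(0,1)$. We write $y=1-x$ and $Y=1-X$ throughout.

At each step a uniformly random ordered pair of neighbors $(n,k)$ draws fresh independent actions $a_n\sim\mathrm{Bernoulli}(x_n)$ and $a_k\sim\mathrm{Bernoulli}(x_k)$. Agent $n$ then updates by the rule of [1]:
$$x_n\leftarrow x_n+\alpha\,\mathbf 1\{a_n=a_k\}\,(a_n-x_n).\tag{1}$$
An *up-move* multiplies $y_n$ by $\beta$, and a *down-move* multiplies $x_n$ by $\beta$. The mean increment is $\alpha x_ny_n(2x_k-1)$. The drift displayed in [1] omits the up-move, so we do not use the convergence argument given there. Every convergence statement we need is proved below.

Let $\mathcal N_a$ be the set of agents whose belief converges to $a$. The society *herds on $a$* if $|\mathcal N_a|=N$. It *polarizes* if $\mathcal N_0$ and $\mathcal N_1$ are both nonempty.

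These events do not change if each agent updates at the rings of its own rate-one Poisson clock. We attach independent uniform marks $\xi,\zeta\in[0,1]$ to each ring. The ringing agent $n$ takes the action $\mathbf 1\{\xi<x_n\}$. We use two constructions of the action that it observes, which give the same law for the beliefs.

- In the *explicit* construction the ring also selects a uniform neighbor $k$, and the observed action is $\mathbf 1\{\zeta<x_k\}$.
- In the *averaged* construction the observed action is $\mathbf 1\{\zeta<u_n\}$, where $u_n=d^{-1}\sum_{k\sim n}x_k$.

More generally, an *agent in the field* $v(t)\in[0,1]$ observes $\mathbf 1\{\zeta<v(t-)\}$. Its generator is
$$L_vf(x)=vx\,[f(\beta x+\alpha)-f(x)]+(1-v)y\,[f(\beta x)-f(x)].\tag{2}$$
After $j$ rings we have $y\ge(1-p)\beta^j$. Hence all moments of $1/y$ are finite at finite times, and Dynkin's formula applies to every function used below.

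The update (1) is nondecreasing in the belief and in both actions. So two agents that share their rings and marks remain ordered as long as their fields are ordered in the same way. Their distance can increase only at a ring where their own or their observed actions differ. This gives
$$\mathbb E|X_t-X'_t|\le |X_0-X_0'|+\int_0^t\big(\mathbb E|X_s-X'_s|+\mathbb E|v(s)-v'(s)|\big)\,ds.\tag{3}$$

An agent that keeps choosing $1$ after time $s$ has $Y_t$ equal to
$$\bar y(t)=Y_s\,\beta^{J(t)},$$
where $J(t)$ counts the $1$'s it observes in $(s,t]$. We call $\bar y$ the *loyal trajectory*. The agent follows it until the first ring with $\xi\ge1-\bar y(t-)$. In a deterministic field,
$$\mathbb E\,\beta^{J(t)}=\exp\Big(-\alpha\int_s^tv\Big).\tag{4}$$

The *mean-field agent* $X_t=X_t^p$ starts at $p$ and lives in the field $u_p(t)=\mathbb EX_t$. By (3), Picard iteration of $v\mapsto\mathbb EX$ converges to a unique such field. The iteration shows that $u_p$ is nondecreasing in $p$, and (3) gives $\mathbb E|X^p_t-X^q_t|\le e^{2t}|p-q|$. From (2),
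$$u'=\alpha(2u-1)\,\mathbb E[XY].\tag{5}$$

For $p\le1/2$, the function $u$ is therefore positive, nonincreasing and $1$-Lipschitz, and $X_t$ is a bounded supermartingale. Its limit lies in $\{0,1\}$, because on $[\epsilon,1-\epsilon]$ it makes jumps of size at least $\alpha\epsilon$ at rate at least $\epsilon$. The case $p>1/2$ is symmetric. Define
$$\rho(p)=\Pr(X_t\to1)=\lim_{t\to\infty}u_p(t),\qquad U_p(t)=\int_0^tu_p,\qquad R_p(t)=\mathbb E\,\frac{X_t}{1-X_t}.$$
These are the final share of action $1$, the cumulative exposure to it, and the mean odds in its favor. Note that $\rho(1-p)=1-\rho(p)$.

The first lemma is what makes the transition sharp.

**Lemma 1.** *Let $0<p<q\le1/2$, and let $Z$ start at $p$ in the field $u_q$. Then, for all $t$,*
$$\mathbb EZ_t\le\frac pq\,u_q(t)\qquad\text{and}\qquad R_p(t)\le\frac pq\,R_q(t).$$

**Proof:** Let $v\le1/2$ be a deterministic field. A direct computation from (2) gives
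$$L_v(x\varphi)=x\,\big[\tilde L\varphi-\alpha(1-2v)y\,\varphi\big],$$
where $\tilde L$ generates a process $\tilde X$ with up-moves at rate $v(\beta x+\alpha)$ and down-moves at rate $\beta(1-v)y$. For bounded $\varphi$, the Feynman–Kac formula shows that an agent $Z$ started at $p$ in the field $v$ satisfies
$$\frac1p\,\mathbb E_p[Z_t\varphi(Z_t)]=\mathbb E_p\Big[\varphi(\tilde X_t)\exp\Big(-\alpha\int_0^t(1-2v(s))(1-\tilde X_s)\,ds\Big)\Big].$$
The up-rate of $\tilde X$ increases with $x$ and its down-rate decreases with $x$, so $\tilde X$ has an order-preserving coupling. If $\varphi\ge0$ is nondecreasing, the right side is therefore nondecreasing in $p$. Monotone convergence removes the boundedness assumption.

Take $v=u_q$. The choice $\varphi=1$ gives the first claim. The choice $\varphi=1/y$, together with the coupling $X^p\le Z$, gives the second. ∎

The next lemma is an exact survival criterion. It is similar in spirit to the generating-function criterion of [10] for the recursion later studied by Derrida and Retaux [11], although no result of those papers is used.

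**Lemma 2.** *For $p\le1/2$, we have $\rho(p)>0$ if and only if $R_p(t)>1/\theta$ for some $t$.*

**Proof:** If $\rho>0$, then $R(t)\to\infty$ by Fatou's lemma.

For the converse, put $M_s(t)=\mathbb EY_t^{-s}$ and $\theta_s=\beta^{-s}-1$ for $s>0$. Then $M_1=1+R$, $\theta_1=\theta$, and
$$L_uy^{-s}=u\theta_s\,xy^{-s}-(1-u)\,y^{1-s}\Big[1-\Big(\frac y{1-\beta x}\Big)^s\Big].$$
Dropping the negative term gives
$$M_s(t)\le(1-p)^{-s}e^{\theta_sU(t)}\qquad(s>0).\tag{6}$$
For $s\le1$ we have $xy^{-s}\ge y^{-s}-1$, and the square bracket is at most $\alpha x/(1-\beta x)\le x$. Hence $M_s'\ge u\,[\theta_s(M_s-1)-1]$. Equivalently,
$$(M_s-1-1/\theta_s)\,e^{-\theta_sU}\ \text{ is nondecreasing in } t\qquad(0<s\le1).\tag{7}$$

Call $s\in(0,1]$ *explosive* if $M_s(t)>1+1/\theta_s$ for some $t$. By (7), an explosive $s$ satisfies $M_s\ge ce^{\theta_sU}$ for all large $t$, with $c>0$. Our assumption is that $s=1$ is explosive.

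First, $U(\infty)=\infty$. Otherwise $u\to0$, and $M_2$ is bounded by (6). Uniform integrability would then give $M_1\to1$, contradicting (7).

Next, there are arbitrarily small explosive exponents. Let $s$ be explosive and $0<s'<s<s''$. The convexity of $s\mapsto\log M_s$, combined with (6) at $s''$, gives
$$\log M_{s'}(t)\ge\Big[\theta_s-(s-s')\frac{\theta_{s''}-\theta_s}{s''-s}\Big]U(t)-O(1).$$
If $s-s'<(1-\beta^s)/\lambda$, the bracket is positive for $s''$ close enough to $s$. Then $M_{s'}\to\infty$, so $s'$ is explosive. Since $(1-\beta^s)/\lambda$ is positive and increasing, the explosive exponents cannot have a positive infimum.

Choose an explosive $s$ with $\theta_s^2<\alpha$. The Cauchy–Schwarz and Markov inequalities give
$$M_s\le2+\mathbb E[Y^{-s};X>1/2]\le2+\sqrt{2uM_{2s}}.$$
Since $\theta_{2s}=2\theta_s+\theta_s^2$, it follows that $U'=u\ge c'e^{-\theta_s^2U}$ for large $t$. So $e^{\theta_s^2U(t)}$ grows at least linearly, and
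$$\int_0^\infty e^{-\alpha U(t)}\,dt<\infty.$$

Finally, consider the loyal trajectory from time $1$. By (4), given $Y_1$, the expected number of rings with $\xi\ge1-\bar y(t-)$ is
$$Y_1\int_1^\infty e^{-\alpha(U(t)-U(1))}\,dt.$$
With positive probability $Y_1$ is small enough to make this less than $1$. The agent then follows the loyal trajectory forever with positive probability. That trajectory tends to $0$ because $U(\infty)=\infty$. Hence $\rho>0$. ∎

**Lemma 3.** *Let $p\le1/2$. Then $U_p(\infty)<\infty$ if either* (a) *$R_p(t_0)<\beta/4$ for some $t_0$, or* (b) *$\sup_tR_p(t)<1/\theta$.*

The proof is a Lyapunov function computation and is given in the Appendix. The three lemmas yield the tipping point.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is $p_c=p_c(\alpha)<1/2$, with $\beta/5\le p_c\le\beta$, such that for $0<p\le1/2$*
$$\rho(p)>0\iff p>p_c\iff\sup_tR_p(t)>\frac{1-\alpha}{\alpha}.$$
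*Moreover, $U_p(\infty)<\infty$ for every $p<p_c$.*

**Proof:** By Lemma 2, the first and third conditions define the same subset of $(0,1/2]$. This set is closed upward by monotonicity, and it contains $1/2$ because $\rho(1/2)=1/2$. It is relatively open, since $R_p(t)$ is continuous in $p$ by dominated convergence.

Lemma 3(a) at $t_0=0$ excludes every $p\le\beta/5$ from the set. Lemma 2 at $t=0$ includes every $p\in(\beta,1/2]$. So the set is $(p_c,1/2]$, with the stated bounds on $p_c$.

For $p<p_c$, Lemma 1 gives $R_p\le(p/p_c)R_{p_c}\le(p/p_c)/\theta$. Lemma 3(b) then applies. ∎

In the replicator equation $\dot x=x(1-x)(2x-1)$, every initial minority disappears. Theorem 1 shows that for every positive step size there is a whole interval around $1/2$ where this fails. The width of that interval is smaller than every power of $\alpha$.

**Theorem 2.** *As $\alpha\to0$,*
$$\frac12-p_c(\alpha)=\exp\Big(-\frac{\pi+o(1)}{\sqrt{2\alpha}}\Big).$$

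The proof is in the Appendix. The constant comes from a race between the growth of the majority's lead and the diffusion of a few beliefs from $1/2$ to the neighborhood of $1$.

## 2. Herding and polarization on networks

In this section $\alpha$ and $p$ are fixed. Constants and $o(1)$ terms may depend on them, but not on the graph. For $d\ge3$ put
$$\ell(d)=\frac{\log d\,\log\log d}{\lambda}.$$

### 2.1 The degree needed for unanimity

Two neighbors meet about once every $d$ time units. To stay loyal between meetings, each needs about $(\log d)/\lambda$ early confirmations. The next lemma computes the cost of supplying them.

**Lemma 4.** *For every $p\in(0,1)$ there are numbers $r_d>0$, $d\ge1$, with $r_d=e^{-(2+o(1))\ell(d)}$ as $d\to\infty$, such that on every $d$-regular graph*
$$\Pr(\mathcal N_a=\emptyset)\le e^{-r_dN},\qquad a=0,1.$$

**Proof:** By symmetry it suffices to treat $a=1$. Use the explicit construction, fix an edge $\{i,j\}$, and let $m=\lceil\lambda^{-1}\log(8d/\alpha)\rceil$. Require the following during $[0,1]$:

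- each of $i,j$ rings exactly $m$ times, always with $\xi,\zeta<p$;
- no other agent selected at these rings has a ring of its own.

This event has probability at least $(e^{-1}p^{2m}/m!)^2e^{-2m}$. On it, all $2m$ rings are up-moves, so $y_i(1),y_j(1)\le\beta^m$.

For $t\ge1$ let $\bar y_i(t)=\beta^{m+J_i(t)}$, where $J_i(t)$ counts the rings of $i$ in $(1,t]$ that select $j$. Define $\bar y_j$ symmetrically. Call a ring of $i$ after time $1$ *bad* if $\xi\ge1-\bar y_i(t-)$ or $\zeta\ge1-\bar y_j(t-)$, and likewise for $j$. The expected number of bad rings is at most
$$4\int_0^\infty\beta^me^{-\alpha t/d}\,dt=\frac{4d\beta^m}{\alpha}\le\frac12 .$$
So, independently of the rings in $[0,1]$, there is no bad ring with probability at least $1/2$.

When both events occur, induction over the rings gives $y_i\le\bar y_i$ and $y_j\le\bar y_j$. Indeed, each of the two agents chooses $1$ at all its own rings and moves up whenever it selects the other. Thus $i,j\in\mathcal N_1$ on an event of probability at least
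$$s_d=\tfrac12e^{-2-2m}p^{4m}/(m!)^2=e^{-(2+o(1))\ell(d)}.$$

This event depends only on the rings of agents within distance $2$ of $i$. A maximal set of vertices at mutual distance at least $5$ has at least $N/(5d^4)$ members, and their events are independent. We may therefore take $r_d=s_d/(5d^4)$. ∎

Below the tipping point, no other way of preserving dissent is substantially cheaper, on any regular graph.

**Theorem 3.** *Let $p<p_c(\alpha)$ and $\eta>0$. For all sufficiently large $d$ and every $d$-regular graph on $N$ vertices,*
$$1-\exp\big(-Ne^{-(2+\eta)\ell(d)}\big)\ \le\ \Pr(\text{the society does not herd on }0)\ \le\ Ne^{-(2-\eta)\ell(d)}.$$

**Proof:** The lower bound follows from Lemma 4. For the upper bound, fix $q\in(p,p_c)$ and $\epsilon\in(0,1/4)$, and set
$$T=d^{1-\epsilon},\qquad v(t)=\max\{u_q(t),1/T\},\qquad \tau=\exp(-d^{\epsilon/2}).$$
For large $d$ we have $v\le q<1/2$. By Theorem 1,
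$$\int_0^Tv\le U_*:=1+U_q(\infty)<\infty,\tag{8}$$
and $U_*$ does not depend on $d$.

*Step 1: domination by independent agents.* Use the averaged construction on $[0,T]$. Let $Z_n$ start at $p$ in the field $v$ and share the rings and marks of agent $n$. The processes $Z_n$ are independent.

Write $p/q=1-3\delta$. Then
$$\mathbb EZ_n(t)\le(1-3\delta)\,v(t).$$
Until $u_q$ falls to $1/T$, this is Lemma 1. Afterwards $v$ is constant, and $\mathbb EZ_n$ is nonincreasing because $v\le1/2$.

Let $\mathcal A$ be the event that $\sum_{k\sim n}Z_k(t)\le d\,v(t)$ for all $n$ and all $t\le T$. Divide $[0,T]$ into $O(T^2)$ cells of length at most $\delta/(4T)$. Fix $n$ and a cell with left endpoint $s$, and note that $d\,v(s)\ge d^\epsilon$. By Chernoff's bounds, both of the following hold except with probability $2e^{-cd^\epsilon}$:

- $\sum_{k\sim n}Z_k(s)\le(1-2\delta)\,d\,v(s)$;
- the neighbors of $n$ ring at most $\delta d^\epsilon$ times in the cell.

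In that case the sum is at most $(1-\delta)\,d\,v(s)$ throughout the cell. This is at most $d\,v(t)$, since $v$ is $1$-Lipschitz and $v\ge1/T$. A union bound gives $\Pr(\mathcal A^c)\le Ne^{-c'd^\epsilon}$ for large $d$.

On $\mathcal A$, induction over the rings gives $x_n\le Z_n$ on $[0,T]$ for every $n$, because these inequalities imply $u_n\le v$.

*Step 2: holdouts are rare.* Call $n$ a *holdout* if $Z_n(T)>\tau$. Let $K=\lfloor(1-2\epsilon)\lambda^{-1}\log d\rfloor$. By (8), the probability that $Z_n$ observes more than $K$ ones in $[0,T]$ is at most
$$\frac{U_*^{K+1}}{(K+1)!}=e^{-(1-2\epsilon+o(1))\ell(d)}.$$

Condition on the times at which it observes a $1$, and suppose there are at most $K$ of them. Then $1-Z_n\ge\beta^K/2$ on $[0,T]$, and some open interval of length $T/(K+1)$ contains none of these times.

The rings at which a $0$ is observed form an independent Poisson process of rate at least $1/2$. Each of them with $\xi\ge1-\beta^K/2$ is a down-move. The number of such rings in the interval is Poisson with mean at least
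$$\frac{T\beta^K}{4(K+1)}\ge\frac{d^\epsilon}{4(K+1)}.$$
For large $d$, this number exceeds $d^{\epsilon/2}/\lambda$ except with probability at most $\tau$. When it does, $Z_n\le\tau$ at the end of the interval.

After that, $Z_n$ can leave $[0,\tau]$ only if one of the at most $K$ remaining rings with an observed $1$ has $\xi<\tau$. This has probability at most $K\tau$. Altogether, for large $d$,
$$\Pr(n\text{ is a holdout})\le e^{-(1-3\epsilon)\ell(d)}.$$
Let $\mathcal B$ be the event that no two holdouts are within distance $2$ of each other. By independence,
$$\Pr(\mathcal B^c)\le Nd^2e^{-(2-6\epsilon)\ell(d)}.$$

*Step 3: isolated holdouts give up.* Condition on the history up to $T$, assume $\mathcal A\cap\mathcal B$, and continue with the explicit construction. Let $\sigma$ be the first time after $T$ at which a non-holdout takes action $1$, either as the updating agent or as the observed one.

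Every edge contains a non-holdout, so no up-move occurs in $(T,\sigma)$. Every agent has at most one holdout neighbor, so $u_n\le\tau+1/d\le1/2$ during that period. Each non-holdout therefore moves down at rate at least $1/4$. The process $x_n(t)\mathbf 1\{t<\sigma\}$ is nonincreasing and starts at most at $\tau$, so
$$\frac\alpha4\,\mathbb E\int_T^\sigma x_n(t)\,dt\le\tau$$
for each non-holdout $n$. Each agent is asked for an action at total rate $2$. Hence $\Pr(\sigma<\infty)\le8N\tau/\alpha$.

On $\{\sigma=\infty\}$ nobody moves up after $T$. Every agent, holdout or not, moves down at rate at least $y_n(T)/2>0$. Thus all beliefs tend to $0$ almost surely on this event.

Since $\log d=o(\ell(d))$ and $\ell(d)=o(d^{\epsilon/2})$, the three error probabilities add up to at most $Ne^{-(2-7\epsilon)\ell(d)}$ for large $d$. Taking $7\epsilon\le\eta$ ends the proof. ∎

For example, on the complete graph with $p<p_c$, herding on $0$ fails with probability $N^{-(2/\lambda+o(1))\log\log N}$.

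### 2.2 The size of the two camps

The mean field also predicts the final shares on every regular graph of large degree. Over a bounded time interval this is the standard coupling argument for propagation of chaos [12, 13]. The additional task is to exclude a slow erosion of one camp over an infinite time.

**Theorem 4.** *Let $p\in(0,1)$. Along any sequence of $d$-regular graphs with $d\to\infty$,*
$$|\mathcal N_1|/N\to\rho(p)\quad\text{and}\quad|\mathcal N_0|/N\to1-\rho(p)\quad\text{in probability.}$$

**Proof:** The two sets are disjoint and the model is symmetric. It therefore suffices to assume $\rho=\rho(p)>0$ and to prove that $|\mathcal N_1|/N\ge\rho-o(1)$ in probability.

Let $X_n$ be the mean-field agent that shares the rings and marks of agent $n$ in the averaged construction. Put $h(t)=\max_n\mathbb E|x_n(t)-X_n(t)|$. The $X_n$ are independent, so $\mathbb E|u_n-u|\le h+d^{-1/2}$. By (3) and Gronwall's inequality, $h(t)\le e^{2t}d^{-1/2}$.

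Fix $\epsilon\in(0,\rho/4)$ and a time $T$ with $\Pr(X_T>1-\epsilon)\ge\rho-\epsilon$. Define
$$S'=\{n:X_n(T)>1-\epsilon\},\qquad S=\{n\in S':x_n(T)>1-2\epsilon\}.$$
Let $B$ consist of the members of $S$ with fewer than $\rho d/2$ neighbors in $S$. Agents belong to $S'$ independently, each with probability at least $3\rho/4$. Also $\Pr(n\in S'\setminus S)\le h(T)/\epsilon\to0$. The inequalities of Chebyshev and Markov therefore give $\mathbb E|B|=o(N)$, and $|S|\ge(\rho-2\epsilon)N$ with probability tending to one.

From time $T$ we maintain a *core*, initially equal to $S$. An agent of the core that moves down is removed and placed in a set $D$. At time $T$, and after each such removal, we repeatedly remove an agent with fewer than $\rho d/8$ neighbors in the current core, until there is none. These agents are placed in a set $Q$.

A member of the core has $x_n\ge1/2$ and $u_n\ge\rho/16$, so it moves up at rate at least $\rho/32$. In particular, an agent that is never removed belongs to $\mathcal N_1$ almost surely. Moreover, $y_n\mathbf 1\{n\in\text{core}\}$ is nonincreasing, so
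$$\frac{\alpha\rho}{32}\,\mathbb E\int_T^\infty y_n(t)\,\mathbf 1\{n\in\text{core}\}\,dt\le2\epsilon .$$
Down-moves occur at rate at most $y_n$. Hence $\mathbb E|D|\le64\epsilon N/(\alpha\rho)$.

To bound $|Q|$, consider an edge inside $S\setminus D$ that has an endpoint in $Q$, and charge it to the endpoint removed first. Each member of $Q$ receives fewer than $\rho d/8$ charges. Summing the degrees in $S$ of the members of $Q$ gives
$$\frac{\rho d}2\,(|Q|-|B|)\le d\,|D|+2\cdot\frac{\rho d}8\,|Q|.$$
Thus $|Q|\le4|D|/\rho+2|B|$.

It follows that $\mathbb E|S\setminus\mathcal N_1|\le(C\epsilon+o(1))N$, where $C$ depends only on $\alpha$ and $\rho$. By Markov's inequality,
$$\Pr\big(|\mathcal N_1|<(\rho-2\epsilon-\sqrt\epsilon)N\big)\le C\sqrt\epsilon+o(1).$$
Letting $\epsilon\to0$ proves the claim. ∎

We can now state the phase diagram.

**Corollary 1.** *Fix $\alpha,p\in(0,1)$ and $\epsilon>0$. Consider any sequence of $d$-regular graphs with $N\to\infty$ and $d=d(N)\ge1$. The following hold with probability tending to one.*

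1. *If $p_c<p<1-p_c$, the society polarizes.*
2. *If $d\le N^{(\lambda/2-\epsilon)/\log\log N}$, the society polarizes.*
3. *If $d\ge N^{(\lambda/2+\epsilon)/\log\log N}$, the society herds on $0$ when $p<p_c$, and on $1$ when $p>1-p_c$.*

**Proof:** By passing to subsequences, we may assume that $d$ is constant or tends to infinity. If $d$ is constant, Lemma 4 gives polarization, and the hypothesis of the third claim fails for large $N$.

Suppose $d\to\infty$. The first claim follows from Theorems 1 and 4, since $0<\rho(p)<1$. For the other two, note that $\ell$ is increasing and that, for fixed $c>0$,
$$2\ell\big(N^{c/\log\log N}\big)=\big(2c/\lambda+o(1)\big)\log N .$$
The second claim now follows from Lemma 4. The third follows from Theorem 3 and symmetry. ∎

Below the tipping point, any diverging degree makes the dissenters a vanishing fraction of the society. Removing the last of them takes much more. No power of $\log N$ neighbors is enough, while any fixed positive power of $N$ is.

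## 3. Conclusions

On large regular networks with a common, noncritical initial belief, the reinforcement model is governed by two thresholds. The first, in the initial belief, decides whether a well-mixed minority survives. It is crossed exactly when the mean odds of the minority action exceed $(1-\alpha)/\alpha$ at some time. The second, in the degree, decides whether a single pair of dissenters survives.

At $p=p_c$, Theorem 4 shows that the minority share vanishes as $d\to\infty$. We have not determined whether a large enough degree gives unanimity there. Irregular graphs and synchronous updates are also left open.

## 4. Appendix

### Proof of Lemma 3

Define
$$\Phi(x)=\sum_{j\ge0}\frac{\beta^jx}{1-\beta^jx}.$$
Then
$$\Phi(x)-\Phi(\beta x)=\frac xy,\qquad \max\Big\{\frac xy,\frac x\alpha\Big\}\le\Phi(x)\le\frac{x}{\alpha y}.\tag{9}$$

Let $x'=\beta x+\alpha$. The term $j=0$ of $\Phi(x')-\Phi(x)$ equals $\theta/y$. For $z=\beta^j$ with $j\ge1$ we have $1-zx'\ge\alpha$, and so $1-\beta zx=1-zx'+\alpha z\le2(1-zx')$. The corresponding term is therefore
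$$\frac{\alpha yz}{(1-zx)(1-zx')}\le2y\Big[\frac z{1-zx}-\frac{\beta z}{1-\beta zx}\Big].$$
These bounds telescope to $2y\beta/(1-\beta x)\le2$. By (2), the nonnegative function $W(t)=\mathbb E\Phi(X_t)$ satisfies
$$W'\le u(\theta R+2u)-(1-u)u=u\,(\theta R+3u-1).\tag{10}$$

In case (a), (9) gives $\theta R+3u\le4\theta W$ and $4\theta W(t_0)<1$. Hence $W$ is nonincreasing after $t_0$, and $W'\le-cu$ there for some $c>0$.

In case (b), Lemma 2 gives $u\to0$. So (10) again gives $W'\le-cu$ for all large $t$.

In both cases, integration and $W\ge0$ give $U(\infty)<\infty$. ∎

### Proof of Theorem 2

Put $\gamma_0=\pi/\sqrt2$. Fix $\gamma>0$ and let $p=\frac12(1-e^{-\gamma/\sqrt\alpha})$. By Theorem 1 it suffices to show, for small $\alpha$, that $\rho(p)>0$ if $\gamma>\gamma_0$ and that $\rho(p)=0$ if $\gamma<\gamma_0$. All asymptotic notation below refers to $\alpha\to0$.

By (5), the lead $\Delta=1-2u$ of the majority satisfies
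$$\Delta'=2\alpha\Delta\,\mathbb E[XY]\le\tfrac\alpha2\Delta,\qquad\Delta(0)=e^{-\gamma/\sqrt\alpha}.\tag{11}$$

For a fixed $b>0$, let $\kappa=b\sqrt{2/\alpha}$ and
$$f(x)=\exp\big(2\kappa\arcsin\sqrt x\big).$$
Then $f'=\kappa f/\sqrt{xy}$, $\ f(1)/f(1/2)=e^{b\gamma_0/\sqrt\alpha}$, and $f(p)/f(1/2)\to1$.

Let $I=[1/4,\,1-\alpha^{3/4}]$. Uniformly for $x\in I$, the quantities $\alpha/(xy)$, $\alpha\kappa/\sqrt{xy}$ and $1/(\kappa\sqrt{xy})$ tend to zero. Hence $f''(w)=(1+o(1))\kappa^2f(x)/(xy)$ whenever $|w-x|\le\alpha$. Taylor's formula in (2) gives
$$L_vf(x)=\alpha xy(2v-1)f'(x)+\tfrac12\alpha^2xy\,\big[vyf''(w_1)+(1-v)xf''(w_2)\big]$$
for two such points $w_1,w_2$. Therefore
$$L_vf=(b^2+o(1))\,\frac\alpha2\,f\qquad\text{uniformly for }x\in I,\ |2v-1|\le\alpha.\tag{12}$$

*The case $\gamma>\gamma_0$.* Choose $b>1$ and $\gamma_1$ with $b\gamma_0<\gamma_1<\gamma$, and put $T=2\gamma_1\alpha^{-3/2}$. By (11), $\Delta\le\alpha$ on $[0,T]$ for small $\alpha$.

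Let $\sigma$ be the exit time of $X$ from $I$. Let $A$ be the event that $\sigma\le T$ and the exit is upward. By (12), the process $e^{-\alpha t/2}f(X_t)$ stopped at $\sigma\wedge T$ is a submartingale. Thus
$$f(p)\le f(1)\,\mathbb E[e^{-\alpha\sigma/2};A]+f(1/4)+f(1)e^{-\gamma_1/\sqrt\alpha}.$$
The last two terms are $o(f(1/2))$, so
$$\mathbb E[e^{-\alpha\sigma/2};A]\ge\tfrac12e^{-b\gamma_0/\sqrt\alpha}.\tag{13}$$

On $A$, condition on the history up to $\sigma$ and consider the loyal trajectory from $\sigma$. It starts below $\alpha^{3/4}$. Let $\Sigma$ be the sum of $\bar y(t-)$ over the rings in $(\sigma,T]$. Since $u\ge1/4$ on $[0,T]$, (4) bounds the conditional mean of $\Sigma$ by $4\alpha^{-1/4}$. The conditional mean of $J(T)$ is at least $(1-\alpha)(T-\sigma)/2$.

Given the ring times and the marks $\zeta$, the agent follows this trajectory until $T$ with probability $\prod(1-\bar y(t-))\ge e^{-2\Sigma}$. In that case $1/Y_T\ge e^{\lambda J(T)}$. By Jensen's inequality and $\lambda\ge\alpha$, the conditional mean of $1/Y_T$ is at least
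$$\exp\big(\tfrac12\alpha(1-\alpha)(T-\sigma)-8\alpha^{-1/4}\big).$$
Together with (13), this gives
$$1+R(T)\ge\exp\big((\gamma_1-b\gamma_0-o(1))/\sqrt\alpha\big)>1+1/\theta$$
for small $\alpha$. Lemma 2 yields $\rho(p)>0$.

*The case $\gamma<\gamma_0$.* Choose $b<1$, $\eta\in(0,1/4)$ and $\gamma_1$ such that
$$\gamma<\gamma_1<\gamma_2:=b\sqrt2\,\big(2\arcsin\sqrt{1-\eta}-\pi/2\big),$$
and put $T=2\gamma_1\alpha^{-3/2}$. Let $\sigma$ be the first time that $X>1-\eta$.

Since $f$ is increasing and $u\le1/2$, (12) gives $L_uf\le L_{1/2}f\le\theta f/2$ on $[1/4,1-\eta]$. On $[0,1/4]$ we have $L_uf\le f(1/3)$. By Dynkin's formula,
$$f(1-\eta)\,\mathbb Ee^{-\theta\sigma/2}\le f(p)+2f(1/3)/\theta\le2f(1/2).$$
So $\mathbb Ee^{-\theta\sigma/2}\le2e^{-\gamma_2/\sqrt\alpha}$. Also $Y_\sigma\ge\beta\eta$ and $L_u(1/y)\le\theta/(2y)$. Splitting according to whether $\sigma>T$, we obtain
$$R(T)\le\frac{u(T)}\eta+\frac2{\beta\eta}\exp\Big(\frac{\theta T}2-\frac{\gamma_2}{\sqrt\alpha}\Big)=\frac{u(T)}\eta+o(1).\tag{14}$$

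It remains to show that $u(T)\to0$. Suppose instead that $u(T)\ge\delta>0$ along a sequence $\alpha\to0$. Then $u\ge\delta$ on $[0,T]$. Let $V=\operatorname{Var}X$, so that $V(0)=0$ and $\mathbb E[XY]=u(1-u)-V$. The jumps of $X$ have size at most $\alpha$, and $x(1-x)$ is $1$-Lipschitz. Hence
$$V'\le-2\alpha\Delta\operatorname{Cov}(X,XY)+\alpha^2\le2\alpha\Delta V+\alpha^2 .$$

As long as $t\le T$ and $V\le\alpha^{1/4}$, we have $\mathbb E[XY]\ge\delta/4$, and (11) gives $\int_0^t2\alpha\Delta\le4/\delta$. Gronwall's inequality then gives $V\le e^{4/\delta}\alpha^2T=O(\sqrt\alpha)$. By continuity, this bound holds on all of $[0,T]$.

Consequently $\mathbb E[XY]=(1-o(1))(1-\Delta^2)/4$ uniformly on $[0,T]$, and (11) becomes
$$\frac d{dt}\log\frac\Delta{\sqrt{1-\Delta^2}}=(1-o(1))\,\frac\alpha2 .$$
Since $\gamma_1>\gamma$, integration gives $\Delta(T)\to1$. This contradicts $u(T)\ge\delta$.

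Thus $R(T)\to0$ by (14). Lemma 3(a) now gives $U(\infty)<\infty$, and hence $\rho(p)=0$, for small $\alpha$. ∎
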